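# A Variance Floor for Policy-Gradient Estimators in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear–quadratic control, the variance of REINFORCE grows like $\sigma^{-2}$ as the standard deviation $\sigma$ of a Gaussian policy tends to zero, and an exact baseline removes this growth. We show that in nonlinear systems part of the growth can be unavoidable. Every unbiased estimator that accesses the initial-state distribution only through samples, even one that knows the dynamics, has variance at least $\sigma^{-\beta+o(1)}$ per sampled initial state whenever

$$\beta=\sup_\omega\Big(2-\frac{\kappa(\omega)+2\log(1/\gamma)}{\lambda(\omega)}\Big)>0.$$

Here $\gamma$ is the discount factor and $\omega$ ranges over compactly supported ergodic measures of the noise-free closed loop, with top Lyapunov exponent $\lambda>0$ and escape rate $\kappa$. The bound holds for generic bounded rewards, smooth deterministic dynamics, and a fixed smooth policy mean with an output bias. It requires invertibility, controllability and a positive initial density near the support of $\omega$. For structurally stable closed loops the exponent is sharp: an exact critic attains it, and so does a baseline computed from one noise-free rollout. Chaos is not needed. If such a closed loop stabilizes an equilibrium of a system with a freely rotating joint, topology forces $\beta\ge 1-O(1-\gamma)$ as $\gamma\to1$.

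## 1 Introduction

Policy-gradient methods learn controllers from sampled trajectories (Williams, 1992; Sutton et al., 1999). Their main weakness is the variance of the gradient estimate, and the standard remedy is a baseline or a critic (Greensmith et al., 2004).

Han and Yang (2026) showed that the problem worsens as a Gaussian policy becomes deterministic. They computed the noise-to-signal ratio (NSR) of REINFORCE exactly for linear and polynomial systems. For general nonlinear systems they obtained an upper bound of order $\sigma^{-2}$ on the variance. They also observed that an exact baseline cancels the blow-up in the linear case while an inexact one may not, and they proposed variance reduction for this regime as future work.

This leaves a basic question open. *Is the blow-up a defect of the estimator, which a good enough critic would repair, or does it belong to the control problem?* We identify a part that belongs to the control problem and determine its growth exponent.

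**Problem setup.** The state space is $\mathcal S=\mathbb T^k\times\mathbb R^{n-k}$ with $\mathbb T=\mathbb R/2\pi\mathbb Z$, so $k\ge0$ of the coordinates are angles. We consider

$$s_{t+1}=f(s_t,a_t),\qquad a_t=\mu_\theta(s_t)+\sigma\xi_t,\qquad \xi_t\overset{\text{iid}}\sim\mathcal N(0,I_m).$$

The following assumptions hold throughout.

- The maps $f$ and $\mu$ are $C^\infty$, and $\partial_\theta\mu_\theta$ is bounded on $\mathcal S$, locally uniformly in $\theta$.
- The parameter $\theta$ contains an output bias $b$, meaning that $\partial_b\mu_\theta=I_m$.
- The initial state has a continuous density $\rho_0$.
- The reward $r$ lies in the Banach space $\mathcal R$ of bounded $C^1$ functions on $\mathcal S\times\mathbb R^m$ with bounded derivative.

For $\gamma\in(0,1)$, put $r_t=r(s_t,a_t)$ and

$$R=\sum_{t\ge0}\gamma^tr_t,\qquad V_\sigma(s)=\mathbb E[R\mid s_0=s],\qquad J=\int V_\sigma\rho_0,\qquad \nu=\log(1/\gamma).$$

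We fix $\theta$ and let $\sigma\to0$. The noise-free closed loop is $F(s)=f(s,\mu_\theta(s))$, and its reward is $\bar r(s)=r(s,\mu_\theta(s))$. A statement holds for *generic* rewards if it holds outside a countable union of proper closed linear subspaces of $\mathcal R$. Some exceptions are necessary, since constant rewards have zero gradient.

**NSR and the variance floor.** Following Han and Yang (2026), let $\operatorname{Var_{Fro}}(\widehat G)=\mathbb E\|\widehat G-\mathbb E\widehat G\|^2$ and $\mathrm{NSR}=\operatorname{Var_{Fro}}(\widehat G)/\|\nabla_\theta J\|^2$. With the score $\psi_t=\sigma^{-1}\partial_\theta\mu_\theta(s_t)^\top\xi_t$, the policy-gradient theorem gives

$$\nabla_\theta V_\sigma(s)=\sum_{t\ge0}\gamma^t\,\mathbb E\Big[r_t\sum_{u\le t}\psi_u\,\Big|\,s_0=s\Big],\qquad \sup_s\|\nabla_\theta V_\sigma(s)\|\le C/\sigma. \tag{1}$$

Our central object is the *variance floor*

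$$\mathcal V(\sigma):=\operatorname{Var_{Fro}}\big(\nabla_\theta V_\sigma(s_0)\big),\qquad s_0\sim\rho_0 .$$

It is the variance that remains when the gradient from each initial state is computed exactly. Truncating the return at any horizon $T\ge(2/\nu)\log(1/\sigma)$ changes (1) by $o(1)$, so our bounds on $\mathcal V$ also hold for those finite horizons.

**Contributions.**

- (Lemma 1 & Theorem 4) **A lower bound for all sampling-based estimators.** Each invariant measure of $F$ that satisfies three local conditions gives an explicit lower bound on the growth exponent of $\mathcal V$, for generic rewards. No hyperbolicity is assumed.
- (Theorem 6 & Corollary 8) **The exact exponent under structural stability.** For these closed loops the supremum of the lower bounds is attained by two simple estimators. The true gradient stays bounded, so the NSR diverges at least as fast as the variance.
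- (Theorem 9 & Corollary 10) **A topological obstruction.** A structurally stable closed loop has $\beta\ge1-O(\nu)$ if it stabilizes an equilibrium in the presence of a free angle, or from only part of the state space. For the pendulum, conditions at the equilibria suffice.

**Paper organization.** Section 2 gives the lower bound, Section 3 the matching upper bound, and Section 4 the topological consequences. Related work and all proofs are in the appendix. Constants $c,C>0$ may change from line to line and never depend on $\sigma$ or on time indices. Differences of nearby states are taken in the covering space $\mathbb R^n$.

## 2 Nonlinear Systems, Arbitrary Estimators

**Outline.** In §2.1 we show that the floor bounds every estimator. In §2.2 we define the exponent and state the lower bound.

### 2.1 The Floor Bounds Every Estimator

An *estimator with $B$ resets* is a function of $B$ independent initial states, drawn from a density $\rho$, and of auxiliary randomness. It may depend in any way on $f,r,\theta,\sigma$, but it depends on $\rho$ only through the samples. Let $\mathcal D$ be the set of densities with $\rho_0/2\le\rho\le2\rho_0$. We call the estimator *unbiased* if its mean is $\int\nabla_\theta V_\sigma\,\rho$ for every $\rho\in\mathcal D$.

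This class contains REINFORCE with any baseline or unbiased control variate. It also contains leave-one-out and antithetic estimators, and unbiased differentiation through a simulator. Any number of rollouts may be run from each sampled state.

**Lemma 1 (Variance floor).**

(i) *Every unbiased estimator with $B$ resets has $\operatorname{Var_{Fro}}(\widehat G)\ge\mathcal V(\sigma)/B$ at $\rho=\rho_0$.*

(ii) *If $B\sigma^2\mathcal V(\sigma)\ge C$, every estimator with $B$ resets, biased or not, has mean squared error at least $\mathcal V(\sigma)/(50B\dim\theta)$ at some $\rho\in\mathcal D$.*

This is a standard information inequality (cf. Huang and Jiang, 2020; Kallus and Uehara, 2020). The work lies in evaluating $\mathcal V$.

### 2.2 Growth of the Floor

Let $\Psi_t(s,u)$ be the state at time $t$ when $s_0=s$ and $a_j=\mu_\theta(s_j)+u_j$. An ergodic $F$-invariant probability measure $\omega$ with compact support $X$ is *admissible* if:

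- **(A1)** $F$ is a diffeomorphism from a neighborhood of $X$ onto its image;
- **(A2)** $\rho_0>0$ on $X$;
- **(A3)** for some $d$, the matrix $D_u\Psi_d(s,0)$ has rank $n$ for all $s\in X$.

Condition (A3) is controllability of the linearized system in $d$ steps. It allows underactuation.

Let $\lambda(\omega)$ be the largest Lyapunov exponent of $\omega$. Let $H(\omega)$ be the sum of the positive exponents with multiplicity, and $h(\omega)$ the Kolmogorov–Sinai entropy. The *escape rate* is $\kappa=H-h\ge0$. For $\lambda(\omega)>0$ define

$$\beta(\omega):=2-\frac{\kappa(\omega)+2\nu}{\lambda(\omega)},\qquad \beta:=\max\Big\{0,\ \sup_{\omega\text{ admissible},\ \lambda(\omega)>0}\beta(\omega)\Big\}. \tag{2}$$

Note that $\beta(\omega)>0$ implies $\lambda(\omega)>\nu$.

The genericity condition on the reward is explicit. For $x\in X$, let $(x_j)_{j\in\mathbb Z}$ be its trajectory in $X$. A trajectory $(z_j)_{j\in\mathbb Z}$ of $F$ is a *companion* of $x$ if

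$$\limsup_{j\to\infty}j^{-1}\log|z_{-j}-x_{-j}|\le-\lambda(\omega).$$

When $\lambda(\omega)>\nu$, the series

$$\Delta_r(x,z):=\sum_{j\in\mathbb Z}\gamma^j\big(\bar r(z_j)-\bar r(x_j)\big)$$

converges absolutely. We say that $r$ *sees* $\omega$ unless $\Delta_r(x,z)=0$ for $\omega$-almost every $x$ and all its companions $z$.

The proof uses two tools. The first shows that a steep value function forces a large floor. The contributions of different time steps to the gradient cannot cancel it.

**Lemma 2 (The floor controls the slope of the value function).** *Let $\omega$ be admissible with support $X$. There are an open set $O\supset X$ and, for each small $\sigma$, a function $\widetilde V_\sigma\in C^1(O)$ such that*

$$\sup_O|\widetilde V_\sigma-V_\sigma|\le Ce^{-c/\sigma^2},\qquad \int_O|\nabla_s\widetilde V_\sigma|^2\,ds\le C\big(1+\mathcal V(\sigma)\big).$$

The second measures the set of initial states that follow a given trajectory $x_t=F^tx$. With $A_t=DF(x_t)$, define

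$$(Lv)_t=v_{t+1}-A_tv_t\quad(0\le t<N),\qquad D_N(x)=\det\Big(\sum_{t=0}^NDF^t(x)^\top DF^t(x)\Big)^{1/2},$$

$$\mathcal T_N(x,\varrho)=\Big\{s:\sum_{t=0}^N|F^ts-x_t|^2<\varrho^2\Big\}.$$

For a linear system, the matrix in $D_N$ is the Gram matrix of the lifted state map of Han and Yang (2026). Sequences carry the $\ell^2$ norm unless stated otherwise.

**Lemma 3 (Volume of a tube).** *Let $x_0,\dots,x_N$ lie in a fixed compact set. Suppose that $\|L^\top w\|\ge a\|w\|$ for all $w$, where $0<a\le1$. If $0<\varrho\le ca$, then*

$$\operatorname{vol}\mathcal T_N(x,\varrho)=\frac{\varrho^n}{D_N(x)}\exp\big(O(1+\sqrt N\varrho/a)\big).$$

*Moreover, the set of trajectories starting in $\mathcal T_N(x,\varrho)$ is $2$-bi-Lipschitz equivalent to a subset of an $n$-dimensional ball of radius $2\varrho$.*

We can now state the main lower bound.

**Theorem 4 (Lower bound for nonlinear systems).** *Let $\omega$ be admissible with $\beta(\omega)>0$.*

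(i) *If $r$ sees $\omega$, then $\mathcal V(\sigma)\ge\sigma^{-\beta(\omega)+o(1)}$ as $\sigma\to0$.*

(ii) *The rewards that do not see $\omega$ form a proper closed linear subspace of $\mathcal R$.*

*Consequently, if $\beta>0$, then $\mathcal V(\sigma)\ge\sigma^{-\beta+o(1)}$ for generic rewards.*

**Analysis of the exponent.** Informally, near $\omega$ the exploration noise needs $N\approx\lambda^{-1}\log(1/\sigma)$ steps to reach unit size. A fraction $e^{-\kappa N}$ of the initial states follows $\omega$ for that long. Among them, the value changes by $\gamma^N$ over a distance $\sigma$. Their contribution to the floor is $e^{-\kappa N}\gamma^{2N}\sigma^{-2}=\sigma^{-\beta(\omega)}$. The basic cases are as follows.

| Invariant measure | Exponent $\beta(\omega)$ |
|---|---|
| Stable equilibrium | no contribution |
| Saddle with one unstable eigenvalue $\Lambda$ | $1-2\nu/\log\lvert\Lambda\rvert$ |
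| Equilibrium with unstable eigenvalues $\Lambda_i$, the largest being $\Lambda_1$ | $2-\big(\sum_i\log\lvert\Lambda_i\rvert+2\nu\big)/\log\lvert\Lambda_1\rvert$ |
| Chaotic attractor with $h=H$ | $2-2\nu/\lambda$ |

A stable linear system has only the first row. This agrees with the success of exact baselines in linear–quadratic control.

## 3 Structurally Stable Systems, Optimal Estimators

The matching upper bound needs a global hypothesis.

**Assumption S.** There is a bounded open set $\Omega\subset\mathcal S$ with $F(\overline\Omega)\subset\Omega$ such that:

- **(S1)** $F$ is a diffeomorphism from a neighborhood of $\overline\Omega$ onto its image;
- **(S2)** $\rho_0$ is $C^2$ with compact support in $\Omega$, and (A2) and (A3) hold on $\bigcap_{t\ge0}F^t(\overline\Omega)$;
- **(S3)** along every trajectory $(x_t)_{t\in\mathbb Z}$ in $\overline\Omega$, the costate equation $p_t=DF(x_t)^\top p_{t+1}$ has no bounded solution other than zero.

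For diffeomorphisms of closed manifolds, (S3) is a form of Mañé's characterization of $C^1$ structural stability (Mañé, 1977; 1988). In this paper "structurally stable" means that Assumption S holds. It permits several attractors, chaotic attractors and fractal basin boundaries. Under it, the admissible measures are exactly the ergodic measures on $\overline\Omega$.

The next lemma bounds the moments of the sensitivity of trajectories. Write $\lambda^+=\max(\lambda,0)$.

**Lemma 5 (Moments of the sensitivity).** *Suppose Assumption S holds. Let $K\subset\overline\Omega$ be compact, let $q>0$, and let*

$$\eta>\sup\{q\lambda^+(\omega)-\kappa(\omega):\omega\text{ ergodic},\ \omega(K)=1\}.$$

*There are $\delta>0$ and continuous functions $1\le\Gamma_0\le\Gamma_1\le\cdots$ on $\overline\Omega$ with the following properties.*

(i) *$\|\widetilde A_{v-1}\cdots\widetilde A_u\|\le C\,\Gamma_t(s)$ whenever $0\le u\le v\le t$ and $\|\widetilde A_j-DF(F^js)\|\le\delta$ for all $j$.*

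(ii) *$\int_{K_t}\Gamma_t^q\,ds\le Ce^{\eta t}$, where $K_t=\{s:F^us\in K\text{ for }0\le u\le t\}$.*

We consider two unbiased estimators with one reset:

$$\widehat G_{\rm roll}=\sum_{t\ge0}\gamma^t\big(r_t-\bar r(F^ts_0)\big)\sum_{u\le t}\psi_u,\qquad \widehat G_{\rm critic}=\sum_{t\ge0}\gamma^t\psi_t\big(r_t+\gamma V_\sigma(s_{t+1})-V_\sigma(s_t)\big).$$

The first subtracts the rewards of a noise-free rollout from the same initial state, as in self-critical training (Rennie et al., 2017). The second is actor–critic with the exact value function.

**Theorem 6 (Matching upper bound).** *Under Assumption S, for every $r\in\mathcal R$,*

$$\mathbb E\|\widehat G_{\rm roll}\|^2+\mathbb E\|\widehat G_{\rm critic}\|^2\le\sigma^{-\beta-o(1)}.$$

*If the supremum in (2) is negative, or is taken over the empty set, then $\mathbb E\|\widehat G_{\rm roll}\|^2=O(1)$.*

To pass from the variance to the NSR we must control the signal.

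**Proposition 7 (The signal stays bounded).** *Under Assumption S, $\nabla_\theta J$ converges to a finite limit $g_0$ as $\sigma\to0$. In addition, $\nabla_\theta J$ is the mean of a random vector whose second moment is bounded uniformly in $\sigma\in(0,1]$. This vector is computed from one trajectory, the derivatives of $f,\mu,r$, and $\nabla\log\rho_0(s_0)$.*

The second statement does not contradict Lemma 1, because it uses $\rho_0$ itself and not only samples from it. Combining Lemma 1, Theorems 4 and 6, and Proposition 7 gives the exact law.

**Corollary 8 (Exact exponent).** *Suppose that Assumption S holds, $\beta>0$, and $r$ is generic. Then*

$$\lim_{\sigma\to0}\frac{\log\mathcal V(\sigma)}{\log(1/\sigma)}=\beta .$$

*Every unbiased estimator with $B$ resets has $\mathrm{NSR}\ge\sigma^{-\beta+o(1)}/B$. If $g_0\ne0$, both $\widehat G_{\rm roll}$ and $\widehat G_{\rm critic}$ have $\mathrm{NSR}=\sigma^{-\beta+o(1)}$.*

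## 4 Stabilized Systems, Topological Obstructions

One might hope that $\beta>0$ occurs only for poor policies. The next result shows that it also occurs for policies that solve the task.

**Theorem 9 (Stabilization does not remove the blow-up).** *Suppose Assumption S holds with $\Omega$ connected. Let $s^\star\in\Omega$ be an equilibrium at which $DF$ has spectral radius less than one. Assume one of the following.*

(a) *$F$ is homotopic to the identity, and $\Omega$ contains a loop that is not contractible in $\mathcal S$.*

(b) *The states of $\Omega$ that do not converge to $s^\star$ have positive volume.*

*Then there is $\lambda_0>0$, depending only on $F$ and $\Omega$, such that $\beta\ge1-2\nu/\lambda_0$ for every $\gamma\in(0,1)$.*

Case (a) covers a time-discretized mechanical system with a joint that can make a full turn inside $\Omega$. It applies even when almost every initial state reaches the goal. Case (b) covers policies that succeed from only part of the state space.

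For the pendulum, the lower bound needs no global hypothesis. Let $\phi\in\mathbb T$ be the angle from the upright position and $\tau>0$ the time step. Consider

$$v'=v+\tau\big(g\sin\phi+\mathsf u(a)\big),\qquad \phi'=\phi+\tau v', \tag{3}$$

where the torque $\mathsf u$ is smooth with $\mathsf u'>0$ and may be bounded. Write $\alpha(\phi,v)=g\sin\phi+\mathsf u(\mu_\theta(\phi,v))$.

**Corollary 10 (Pendulum).** *Let the policy make the upright position an equilibrium of (3). Suppose that $\partial_\phi\alpha\ne0$, $1+\tau\partial_v\alpha>0$ and $\rho_0>0$ at every equilibrium. Then the closed loop has a saddle with exactly one unstable eigenvalue $\Lambda>1$. If $\gamma^2\Lambda>1$, then for generic rewards*

$$\mathcal V(\sigma)\ge\sigma^{-(1-2\nu/\log\Lambda)+o(1)}.$$

**Example.** Take $\tau=0.05$, $\mathsf u(a)=a$, $\gamma=0.99$ and $r=\cos\phi$. Use the policy $\mu=-(g+15)\sin\phi-4v+b$ at $b=0$, with $\Omega=\{|v|<4\}$ and any $\rho_0$ as in (S2). Appendix K verifies Assumption S and shows that this particular reward sees the saddle at the hanging position. There $\Lambda\approx1.1288$, so

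$$\beta=1-\frac{2\log(1/0.99)}{\log\Lambda}\approx0.834 .$$

An exact critic has variance $\sigma^{-\beta+o(1)}$ on this problem, and no unbiased estimator has a smaller exponent.

## 5 Discussion and Conclusions

For structurally stable closed loops and generic rewards, formula (2) gives the best possible variance exponent of an unbiased estimator that samples its initial states. The formula involves only the noise-free closed loop and the discount factor. It depends on all invariant measures, including saddles that almost no trajectory converges to.

**Baselines and actor–critic methods.** Under the hypotheses of Corollary 8, an exact critic brings the exponent down to $\beta$ and no further. Keeping the NSR bounded with an unbiased estimator then requires at least $\sigma^{-\beta+o(1)}$ resets per update. Extra rollouts from the same initial states cannot replace them.

**The reset distribution.** Proposition 7 shows that knowledge of $\rho_0$, together with a differentiable model, removes the blow-up under Assumption S. To go below the floor, a method must therefore use more than samples from $\rho_0$, or accept bias.

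Our results are asymptotic in $\sigma$ at a fixed policy mean and hold up to factors $\sigma^{o(1)}$. We make no claim about the trajectories of SGD or Adam. Without Assumption S we prove only the lower bound, and the exact exponent there remains open. So do the cases of non-invertible closed loops and nonsmooth contact dynamics.

## References

- Barreira, L. and Pesin, Y. *Nonuniform Hyperbolicity*. Cambridge University Press, 2007.
- Bedford, T. The box dimension of self-affine graphs and repellers. *Nonlinearity*, 1989.
- Bhat, S. and Bernstein, D. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 2000.
- Bowen, R. Entropy-expansive maps. *Trans. AMS*, 1972.
- Bowen, R. and Ruelle, D. The ergodic theory of Axiom A flows. *Invent. Math.*, 1975.
- Cesani, L., Papini, M., and Restelli, M. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.
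- Grebogi, C., McDonald, S., Ott, E., and Yorke, J. Final state sensitivity: an obstruction to predictability. *Phys. Lett. A*, 1983.
- Greensmith, E., Bartlett, P., and Baxter, J. Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR*, 2004.
- Han, H. and Yang, H. Non-uniform noise-to-signal ratio in the REINFORCE policy-gradient estimator. *ICML*, 2026. arXiv:2602.01460.
- Huang, J. and Jiang, N. From importance sampling to doubly robust policy gradient. *ICML*, 2020.
- Kallus, N. and Uehara, M. Statistically efficient off-policy policy gradients. *ICML*, 2020.
- Kantz, H. and Grassberger, P. Repellers, semi-attractors, and long-lived chaotic transients. *Physica D*, 1985.
- Kaplan, J., Mallet-Paret, J., and Yorke, J. The Lyapunov dimension of a nowhere differentiable attracting torus. *Ergodic Theory Dynam. Systems*, 1984.
- Katok, A. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 1980.
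- Mañé, R. Characterizations of AS diffeomorphisms. *Lecture Notes in Math.* 597, 1977.
- Mañé, R. A proof of the $C^1$ stability conjecture. *Publ. Math. IHÉS*, 1988.
- Metz, L., Freeman, C. D., Schoenholz, S., and Kachman, T. Gradients are not all you need. arXiv:2111.05803, 2021.
- Misiurewicz, M. Topological conditional entropy. *Studia Math.*, 1976.
- Ni, A. Fast differentiation of hyperbolic chaos. arXiv:2009.00595, 2020.
- Ni, A. Path-kernel method for differentiating unstable diffusions. arXiv:2503.00718, 2025.
- Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- Parmas, P., Rasmussen, C., Peters, J., and Doya, K. PIPPS: flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.
- Preiss, J., Arnold, S., Wei, C.-Y., and Kloft, M. Analyzing the variance of policy gradient estimators for the linear-quadratic regulator. arXiv:1910.01249, 2019.
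- Rennie, S., Marcheret, E., Mroueh, Y., Ross, J., and Goel, V. Self-critical sequence training for image captioning. *CVPR*, 2017.
- Ruelle, D. An inequality for the entropy of differentiable maps. *Bol. Soc. Brasil. Mat.*, 1978.
- Ruelle, D. Ergodic theory of differentiable dynamical systems. *Publ. Math. IHÉS*, 1979.
- Ruelle, D. Differentiation of SRB states. *Comm. Math. Phys.*, 1997.
- Sutton, R., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.
- Walters, P. *An Introduction to Ergodic Theory*. Springer, 1982.
- Wang, Q., Hu, R., and Blonigan, P. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.*, 2014.
- Wang, T., Herbert, S., and Gao, S. Fractal landscapes in policy optimization. *NeurIPS*, 2023. arXiv:2310.15418.
- Wang, T., Herbert, S., and Gao, S. Mollification effects of policy gradient methods. *ICML*, 2024. arXiv:2405.17832.
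- Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- Young, L.-S. Some large deviation results for dynamical systems. *Trans. AMS*, 1990.
- Zhao, T., Hachiya, H., Niu, G., and Sugiyama, M. Analysis and improvement of policy gradient estimation. *NeurIPS*, 2011.
- Ziemann, I., Tsiamis, A., Sandberg, H., and Matni, N. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.

## A Related Work

**Variance of policy gradients.** Zhao et al. (2011), Preiss et al. (2019) and Han and Yang (2026) analyze specific likelihood-ratio estimators. Huang and Jiang (2020) and Kallus and Uehara (2020) derive efficiency bounds in terms of value gradients. Ziemann et al. (2022) prove estimator-independent lower bounds for linear systems, where the difficulty comes from not knowing the dynamics. Paczolay et al. (2026) and Cesani et al. (2026) give worst-case sample-complexity lower bounds for policy-gradient optimization. Our bound concerns a given nonlinear system and persists when that system is known.

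**Chaos and rough value functions.** Parmas et al. (2018) and Metz et al. (2021) document exploding pathwise gradients. The closest work is by Wang et al. (2023), who prove Hölder continuity of the value function with exponent $\nu/\lambda$ and show by example that this can be tight. Wang et al. (2024) describe exploration noise as a mollifier. These works do not determine an optimal variance. That requires a mean-square estimate, which is where the escape rate and the supremum over invariant measures enter.

**Dynamical systems.** Several of our tools adapt classical ideas.

- The smooth-or-rough alternative behind $\Delta_r$, and pressure formulas for Weierstrass-type graphs, appear in Kaplan et al. (1984) and Bedford (1989).
- The ratio $\kappa/\lambda$ is the uncertainty exponent of transient chaos (Grebogi et al., 1983; Kantz and Grassberger, 1985).
- Lemmas 3 and 5 are variants of the volume and large-deviation estimates of Bowen and Ruelle (1975) and Young (1990).
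- Theorem 9 turns the obstruction to global stabilization (Bhat and Bernstein, 2000) into a statistical lower bound.
- Proposition 7 is a discounted form of linear response (Ruelle, 1997). Its proof combines least-squares shadowing (Wang et al., 2014) with a divergence term, in the spirit of Ni (2020; 2025).

## B Results Used from Ergodic Theory

Write $d_N(x,y)=\max_{0\le t\le N}|F^tx-F^ty|$. In (E1)–(E4), $\omega$ is ergodic with compact support, $F$ is a smooth diffeomorphism near that support, and $\chi_i$ are the distinct Lyapunov exponents.

**(E1)** (Oseledets–Pesin; see Barreira and Pesin, 2007.) Almost everywhere there is an invariant splitting $\mathbb R^n=\bigoplus_iE_i(x)$, with projections $\pi_i(x)$. For each $\epsilon>0$ there is a measurable function $C_\epsilon\ge1$ with $C_\epsilon(F^{\pm1}x)\le e^\epsilon C_\epsilon(x)$ and

$$\|DF^j(x)\pi_i(x)\|\le C_\epsilon(x)e^{\chi_ij+\epsilon|j|}\qquad(j\in\mathbb Z).$$

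**(E2)** (Stable manifold theorem; Ruelle, 1979.) If $\lambda>0$, then for almost every $x$ there is an embedded $C^1$ arc each of whose points is the point $z_0$ of a companion of $x$. If $\lambda<0$, then almost every $x$ has a neighborhood of points $y$ with $|F^ty-F^tx|\to0$.

**(E3)** (Ruelle, 1978.) $h\le H$.

**(E4)** (Katok, 1980.) For $p\in(0,1)$ and $\epsilon>0$ there is $\delta>0$ with the following property. For large $N$, covering a set of measure at least $p$ requires at least $e^{(h-\epsilon)N}$ $d_N$-balls of radius $\delta$.

The last two results concern a continuous map of a compact metric space.

**(E5)** (Variational principle; Walters, 1982.) For continuous $\varphi$ and $\delta>0$,

$$\limsup_{t\to\infty}\frac1t\log\sup_E\sum_{x\in E}e^{\sum_{u<t}\varphi(F^ux)}\le\sup_{\omega\text{ invariant}}\Big(h(\omega)+\int\varphi\,d\omega\Big),$$

where $E$ ranges over sets that are $\delta$-separated for $d_t$.

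**(E6)** (Bowen, 1972; Misiurewicz, 1976.) Suppose that for some $\delta>0$ and every $\delta'>0$, each $d_N$-ball of radius $\delta$ is covered by boundedly many $d_N$-balls of radius $\delta'$, uniformly in $N$. Then the map is entropy-expansive, and $\omega\mapsto h(\omega)$ is upper semicontinuous.

## C Proof of Lemma 1

Fix a coordinate $j$ and let $\zeta=\partial_{\theta_j}V_\sigma-\partial_{\theta_j}J$. Write $\|\zeta\|$ for its $L^2(\rho_0)$ norm. By (1), $\|\zeta\|_\infty\le C/\sigma$. If $|\epsilon|\|\zeta\|_\infty\le1/2$, then $\rho_\epsilon=(1+\epsilon\zeta)\rho_0$ lies in $\mathcal D$. The $j$th coordinate of its gradient is $\partial_{\theta_j}J+\epsilon\|\zeta\|^2$.

(i) Unbiasedness gives

$$\mathbb E_{\rho_0}\Big[\widehat G_j\prod_{i\le B}\big(1+\epsilon\zeta(s_0^i)\big)\Big]=\partial_{\theta_j}J+\epsilon\|\zeta\|^2.$$

Comparing the coefficients of $\epsilon$ yields $\operatorname{Cov}(\widehat G_j,\sum_i\zeta(s_0^i))=\|\zeta\|^2$. By Cauchy–Schwarz, $\operatorname{Var}(\widehat G_j)\ge\|\zeta\|^2/B$. Now sum over $j$.

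(ii) Choose $j$ with $\|\zeta\|^2\ge\mathcal V/\dim\theta$, and put $\epsilon=1/(2\sqrt B\|\zeta\|)$. The hypothesis on $B$ ensures that $\rho_\epsilon\in\mathcal D$. The $\chi^2$-divergence between the two $B$-fold product laws is $(1+1/(4B))^B-1\le e^{1/4}-1$. Their total variation distance is therefore below $0.27$. The two targets differ by $\|\zeta\|/(2\sqrt B)$. Le Cam's two-point inequality bounds the larger of the two risks from below by

$$\frac18\cdot\frac{\|\zeta\|^2}{4B}\cdot0.73\ge\frac{\|\zeta\|^2}{50B}.\qquad\square$$

## D Proof of Lemma 2

**Step 1 (Bellman equation for the gradient).** Let $P$ be the transition operator of the noisy closed loop. Put $U=\nabla_bV_\sigma$ and $g(s)=\sigma^{-1}\mathbb E[\xi_0R\mid s_0=s]$. Rewards before time $t$ are independent of $\xi_t$, so the Markov property gives

$$\sigma^{-1}\mathbb E[\xi_tR\mid s_0=s]=\gamma^tP^tg(s). \tag{4}$$

By (1), $U=\sum_t\gamma^tP^tg$, and hence $g=U-\gamma PU$. Write $U=\bar U+U^\circ$ with $\bar U=\int U\rho_0$. Then $\int|U^\circ|^2\rho_0\le\mathcal V$ and

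$$P^tg=(1-\gamma)\bar U+P^tU^\circ-\gamma P^{t+1}U^\circ. \tag{5}$$

By (A1)–(A3) and compactness, there are a bounded open set $O_1\supset X$ and $\delta>0$ such that the following hold on $\overline{O_1}$ for $|u|\le\delta$ and $t\le d$:

- $D_u\Psi_d$ is onto;
- $\Psi_t(\cdot,u)$ takes values in $\{\rho_0\ge c\}$;
- $\Psi_t(\cdot,u)$ has bounded multiplicity, and its Jacobian determinant is bounded away from zero.

Let $\xi=(\xi_0,\dots,\xi_{d-1})$. On $\{|\sigma\xi|\le\delta\}$ apply Jensen's inequality and change variables. On the complement use $|U^\circ|\le C/\sigma$. This gives

$$\int_{O_1}|P^tU^\circ|^2\,ds\le C(1+\mathcal V)\qquad(t\le d). \tag{6}$$

**Step 2 (trading a state derivative for action derivatives).** Let $R_d(s,u)$ be the sum of the first $d$ discounted rewards. Let $\chi$ be a smooth cutoff supported in $\{|u|<\delta\}$ and equal to $1$ near $0$. Define

$$\widetilde V_\sigma(s)=\mathbb E\Big[\chi(\sigma\xi)\big(R_d(s,\sigma\xi)+\gamma^dV_\sigma(\Psi_d(s,\sigma\xi))\big)\Big].$$

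Without $\chi$ the right side equals $V_\sigma(s)$, so $|\widetilde V_\sigma-V_\sigma|\le Ce^{-c/\sigma^2}$.

Put $Y_i(s,u)=\chi(u)(D_u\Psi_d)^+\partial_{s_i}\Psi_d$, where $^+$ denotes the pseudoinverse. For smooth $\varphi$ we have $\chi\,\partial_{s_i}(\varphi\circ\Psi_d)=Y_i\cdot\nabla_u(\varphi\circ\Psi_d)$. Gaussian integration by parts at $u=\sigma\xi$ gives

$$\partial_{s_i}\mathbb E[\chi\,\varphi(\Psi_d)]=\mathbb E\big[\varphi(\Psi_d)\,(\sigma^{-1}Y_i\cdot\xi-\operatorname{div}_uY_i)\big].$$

By locally uniform approximation this also holds for the continuous function $\varphi=V_\sigma$. In particular $\widetilde V_\sigma\in C^1(O_1)$.

Uniformly on $O_1$, we have $Y_i(s,\sigma\xi)=Y_i(s,0)+O(\sigma|\xi|)$ and $\partial_{s_i}\mathbb E[\chi R_d]=O(1)$. Also

$$\mathbb E[\xi R_d(s,\sigma\xi)]=\mathbb E\big[\xi\,(R_d(s,\sigma\xi)-R_d(s,0))\big]=O(\sigma).$$

Therefore

$$\partial_{s_i}\widetilde V_\sigma(s)=\sigma^{-1}Y_i(s,0)\cdot\mathbb E[\xi R\mid s_0=s]+O(1).$$

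By (4)–(6), it follows that $\nabla\widetilde V_\sigma=W\bar U+\mathcal E$. Here $W(s)$ is a smooth matrix function that does not depend on $\sigma$, and $\|\mathcal E\|_{L^2(O_1)}^2\le C(1+\mathcal V)$.

**Step 3 (removing the mean).** Take $\zeta\in C_c^\infty(O_1)$ equal to $1$ on an open set $O\supset X$. Integration by parts gives

$$\|\zeta W\bar U\|_{L^2}^2=-\int\widetilde V_\sigma\operatorname{div}(\zeta^2W\bar U)-\int\zeta^2\mathcal E\cdot W\bar U.$$

The functions $\zeta Wv$ with $v\in\mathbb R^m$ form a fixed finite-dimensional space. On it the linear map $y\mapsto\operatorname{div}(\zeta y)$ is bounded from $L^2$ to $L^1$. Since $\widetilde V_\sigma$ is uniformly bounded, we obtain $\|\zeta W\bar U\|_{L^2}\le C(1+\|\mathcal E\|_{L^2})$. The lemma follows. $\square$

## E Proof of Lemma 3

First we show that

$$D_N^2=\det(LL^\top). \tag{7}$$

Write $L=[-E\ \ T]$, where $T$ acts on $(v_1,\dots,v_N)$ and is triangular with determinant one. Then $\Phi=T^{-1}E$ stacks the matrices $DF(x),\dots,DF^N(x)$. Hence $\det(LL^\top)=\det(I+\Phi\Phi^\top)=\det(I+\Phi^\top\Phi)=D_N^2$.

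The sequence $(x_t+v_t)$ is a trajectory if and only if $Lv+Q(v)=0$, where $Q(v)_t=F(x_t)+A_tv_t-F(x_t+v_t)$. On the ball $\|v\|<\varrho$ we have $\|DQ\|\le C\varrho$. For $\varrho\le ca$, the map $L^+Q$ is therefore $\frac14$-Lipschitz there.

It follows that $\Theta=\mathrm{id}+L^+Q$ is $2$-bi-Lipschitz on this ball, and its image lies between the balls of radii $3\varrho/4$ and $5\varrho/4$. Since $L\Theta(v)=Lv+Q(v)$, the set of trajectories is $\Theta^{-1}(\ker L)$. As $\dim\ker L=n$, this proves the last claim of the lemma and shows that the set has $n$-dimensional volume comparable to $\varrho^n$.

This set is parameterized by the initial state, with area element $D_N(s)$. Thus

$$c\varrho^n\le\int_{\mathcal T_N(x,\varrho)}D_N(s)\,ds\le C\varrho^n.$$

For $s$ in the tube, $L(s)-L(x)$ has operator norm at most $C\varrho\le a/2$. Its nuclear norm is at most $C\sum_{t<N}|v_t|\le C\sqrt N\varrho$. The differential of $\log\det(LL^\top)$ is $2\operatorname{tr}(L^+dL)$, and $\|L^+\|\le2/a$ on the segment from $L(x)$ to $L(s)$. By (7), $|\log D_N(s)-\log D_N(x)|\le C\sqrt N\varrho/a$. $\square$

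## F Proof of Theorem 4

### Part (i)

Fix $0<\epsilon<\min(\lambda/10,\lambda-\nu)$, and put

$$N=\Big\lfloor\frac{\log(1/\sigma)}{\lambda+10\epsilon}\Big\rfloor,\qquad \varrho=e^{-10\epsilon N},\qquad N'=\lfloor(1-6\epsilon/\lambda)N\rfloor.$$

In this proof $c$ and $C$ may depend on $\epsilon$, and $N$ is large.

**Step 1 (a uniform set of trajectories).** Since $r$ sees $\omega$, countable subadditivity gives a number $M$ and a set $G$ of positive outer measure with the following property. Every $x\in G$ has $C_\epsilon(x)\le M$ and a companion $z$ such that

$$|\Delta_r(x,z)|\ge1/M,\qquad |z_{-j}-x_{-j}|\le\delta_0e^{-(\lambda-\epsilon)j}\quad(j\ge0).$$

At first this holds with $\delta_0=M$. Shifting both trajectories back by $j_0$ steps multiplies $\Delta_r$ by $\gamma^{j_0}$ and preserves the outer measure. After enlarging $M$, we may therefore take $\delta_0\le1/4$ as small as we like.

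Fix $x\in G$. For $0\le t\le N$ put $X_t=x_{t-N}$ and $e_t=z_{t-N}-x_{t-N}$, and let $\Phi_{t,u}=DF^{t-u}(X_u)$. Note that $C_\epsilon(X_t)\le Me^{\epsilon(N-t)}$. All estimates below are uniform over $G$.

**Step 2 (volume of the tube).** Let $\pi^+$ be the sum of the projections $\pi_i$ with $\chi_i>0$, and let $\pi^-=I-\pi^+$. The formula

$$v_t=\sum_{u<t}\Phi_{t,u+1}\pi^-(X_{u+1})w_u-\sum_{t\le u<N}\Phi_{t,u+1}\pi^+(X_{u+1})w_u$$

solves $Lv=w$. By (E1), each block has norm at most $Ce^{2\epsilon N}$. So Lemma 3 applies with $a=e^{-3\epsilon N}$.

Take an orthonormal basis of each $E_i(X_0)$. Together they form a matrix whose inverse has norm at most $Ce^{\epsilon N}$. For a basis vector $y\in E_i(X_0)$,

$$\Big(\sum_{t\le N}|\Phi_{t,0}y|^2\Big)^{1/2}\le C\sqrt Ne^{(\max(\chi_i,0)+2\epsilon)N}.$$

Hadamard's inequality gives $D_N(X_0)\le e^{(H+4n\epsilon)N}$. Hence $\mathcal T_x:=\mathcal T_N(X_0,\varrho)$ satisfies

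$$\operatorname{vol}\mathcal T_x\ge e^{-(H+15n\epsilon)N}. \tag{8}$$

**Step 3 (nearby trajectories).** Define $|v|_t=\max_{t\le u\le N}e^{-(\lambda+\epsilon)(u-t)}|\Phi_{u,t}v|$. By (E1),

$$|v|\le|v|_t\le Ce^{\epsilon(N-t)}|v|,\qquad |DF(X_t)v|_{t+1}\le e^{\lambda+\epsilon}|v|_t.$$

Let $\mathcal B_t$ be the Euclidean ball of radius $e^{-2\epsilon(N-t)}$ about $X_t$. On $\mathcal B_t$, the map $F$ is Lipschitz from $|\cdot|_t$ to $|\cdot|_{t+1}$ with constant $e^{\lambda+\epsilon}(1+Ce^{-\epsilon(N-t)})$. The product of the correction factors is bounded.

Suppose that $y_{u+1}=F(y_u)+w_u$ and $y'_{u+1}=F(y'_u)$, with $y_u,y'_u\in\mathcal B_u$ for $u<t$. Then

$$|y_t-y'_t|\le Ce^{2\epsilon N}\Big(e^{\lambda t}|y_0-y_0'|+\sum_{u<t}e^{\lambda(t-u)}|w_u|\Big). \tag{9}$$

Fix $s\in\mathcal T_x$, and put $S_t=F^ts$ and $S'_t=F^t(s+e_0)$. We apply (9) three times. Each time, one sequence is already known to lie within half the radius of $\mathcal B_t$ from $X_t$, and the resulting bound is $o(e^{-2\epsilon N})$. By induction on $t$, the other sequence stays in $\mathcal B_t$.

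*First application.* The sequence $y_t=S_t+e_t$ has errors

$$w_u=F(S_u)+F(X_u+e_u)-F(X_u)-F(S_u+e_u).$$

This is a mixed second difference, so $|w_u|\le C\varrho|e_u|\le Ce^{-9\epsilon N}e^{-\lambda(N-u)}$. Therefore

$$|S'_t-S_t-e_t|\le e^{-6\epsilon N}e^{-\lambda(N-t)}\qquad(t\le N). \tag{10}$$

*Second application.* Let $\hat s_t$ and $\hat s'_t$ be the noisy trajectories from $s$ and $s+e_0$, driven by the same noise. The event $\mathcal A=\{\max_{t\le2N}|\xi_t|\le N\}$ has $\mathbb P(\mathcal A^c)=o(\gamma^N)$. On $\mathcal A$ the errors satisfy $|w_u|\le C\sigma N\le CNe^{-(\lambda+10\epsilon)N}$. Therefore

$$|\hat s_t-S_t|+|\hat s'_t-S'_t|\le e^{-6\epsilon N}e^{-\lambda(N-t)}\qquad(t\le N). \tag{11}$$

*Third application.* For $\vartheta\in[0,1]$,

$$|F^t(s+\vartheta e_0)-S_t|\le Ce^{3\epsilon N}e^{-\lambda(N-t)}\le Ce^{-3\epsilon N}\qquad(t\le N'). \tag{12}$$

**Step 4 (the value difference).** Let $R$ and $R'$ be the returns of $\hat s$ and $\hat s'$. Since $\lambda>\nu$, we have $\sigma N=o(\gamma^N)$. On $\mathcal A$ it follows that

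$$\gamma^{-N}(R'-R)=\sum_{j=-N}^{N}\gamma^j\big(\bar r(\hat s'_{N+j})-\bar r(\hat s_{N+j})\big)+o(1).$$

By (10) and (11), the $j$th term is at most $Ce^{-(\lambda-\epsilon-\nu)|j|}$ in absolute value for $j\le0$. For $j>0$ it is at most $C\gamma^j$. The same summable bounds hold for the terms of $\Delta_r(x,z)$.

For each fixed $j$ we have $\hat s_{N+j}-x_j\to0$ and $\hat s'_{N+j}-z_j\to0$ uniformly. For $j\le0$ this follows from (10), (11) and $s\in\mathcal T_x$. For $j>0$ it then follows from uniform continuity on compact sets. Taking expectations gives

$$V_\sigma(s+e_0)-V_\sigma(s)=\gamma^N\big(\Delta_r(x,z)+o(1)\big).$$

Thus $|\widetilde V_\sigma(s+e_0)-\widetilde V_\sigma(s)|\ge c\gamma^N$ for all $s\in\mathcal T_x$.

**Step 5 (summing over tubes).** Let $\mathcal W_x=\{s+\vartheta e_0:s\in\mathcal T_x,\ 0\le\vartheta\le1\}$. For large $N$ this set lies in $O$. Apply Cauchy–Schwarz along each segment and integrate over $s\in\mathcal T_x$. With (8), this gives

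$$\int_{\mathcal W_x}|\nabla\widetilde V_\sigma|^2\ge\frac{c\gamma^{2N}}{|e_0|^2}\operatorname{vol}\mathcal T_x\ge c\,e^{(2\lambda-2\nu-H-(15n+2)\epsilon)N}.$$

Choose $\delta$ from (E4), with $p$ smaller than the outer measure of $G$. The set $\{x_{-N}:x\in G\}$ has the same outer measure as $G$. It is covered by the $\delta$-balls about any maximal $\delta$-separated subset for $d_{N'}$. Such a subset therefore has at least $e^{(h-\epsilon)N'}$ points.

By (12), $\mathcal W_x$ lies within $d_{N'}$-distance $o(1)$ of $x_{-N}$. So the sets $\mathcal W_x$ that belong to these points are disjoint. Summing over them and using Lemma 2,

$$1+\mathcal V(\sigma)\ge c\exp\big((2\lambda-2\nu-H+h-C_1\epsilon)N\big),$$

where $C_1$ does not depend on $\epsilon$. Finally, $2\lambda-2\nu-H+h=\lambda\beta(\omega)>0$. Let $\sigma\to0$ and then $\epsilon\to0$. $\square$

### Part (ii)

Each $\Delta_r(x,z)$ is a continuous linear functional of $r$. A countable union of null sets is null, so the rewards that do not see $\omega$ form a closed subspace. We show that it is proper.

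Take $x$ with an arc as in (E2), and pass to a compact subarc. A ball of radius $\varrho$ meets this subarc in length at most $C\varrho$. For small $c$, the subarc therefore contains a point $z_0$ with

$$|z_0-x_j|\ge c/(1+j^2)\qquad\text{for all }j\in\mathbb Z.$$

Let $\varphi\ge0$ be a smooth function supported in the unit ball with $\varphi(0)=1$. Put $r(s,a)=\varphi((s-z_0)/\varrho)$. For small $\varrho$, the term $j=0$ of $\Delta_r(x,z)$ equals $1$.

Any other term can be negative only if $|x_j-z_0|<\varrho$, which forces $1+j^2>c/\varrho$. Fix $0<\epsilon<\lambda-\nu$. Such a term has size at most $C\gamma^j$ if $j>0$, and at most $C\varrho^{-1}e^{-(\lambda-\epsilon-\nu)|j|}$ if $j<0$. The sum of these terms tends to zero with $\varrho$. Hence $\Delta_r(x,z)>0$ for small $\varrho$.

By continuity in $r$, the same holds for a bump with rational center and radius. There are countably many such bumps, and almost every $x$ is served by one of them. So one of them sees $\omega$.

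For the last statement of the theorem, apply (i) and (ii) to a sequence of admissible measures with $\beta(\omega_i)\to\beta$. $\square$

## G Proof of Lemma 5

We begin with the consequences of (S3).

**Lemma 11.** *Under Assumption S there are $a,\lambda_0,\delta_0,\delta_1,c_0>0$ such that the following hold for all $N$ and $N'$.*

(i) *Let $x_0,\dots,x_N\in\overline\Omega$ satisfy $|x_{t+1}-F(x_t)|\le\delta_0$. Let $L$ be formed from matrices with $\|A_t-DF(x_t)\|\le\delta_0$. Then*

$$|w_t|\le C\max_ue^{-\lambda_0|t-u|}|(L^\top w)_u|,\qquad \|L^\top w\|\ge a\|w\|.$$

(ii) *The $d_N$-ball in $\overline\Omega$ of radius $\delta_1$ about $x$ has volume at most $Ce^{C\sqrt N}/D_N(x)$. The entropy is upper semicontinuous.*

(iii) *$D_{N+N'}(x)\ge c_0D_N(x)D_{N'}(F^Nx)$ for $x\in\overline\Omega$.*

*Proof.* (i) We have $(L^\top w)_t=w_{t-1}-A_t^\top w_t$, with $w_{-1}=w_N=0$. We claim that $\|w\|_\infty\le C\|L^\top w\|_\infty$ when $\delta_0$ is small.

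If not, there are examples with $\delta_0\to0$, $\|w\|_\infty=1$ and $\|L^\top w\|_\infty\to0$. The matrices $A_t^{\pm1}$ are bounded and $w$ vanishes at both ends. So the distance from an index with $|w_t|=1$ to either end tends to infinity. Recenter at that index and pass to a subsequence. The limit is a two-sided trajectory in $\overline\Omega$ with a nonzero bounded costate, which contradicts (S3).

Apply the claim to $\tilde w_u=e^{-\lambda_0|t-u|}w_u$. We have

$$|(L^\top\tilde w)_u|\le e^{-\lambda_0|t-u|}|(L^\top w)_u|+(e^{\lambda_0}-1)\|\tilde w\|_\infty .$$

For small $\lambda_0$ the last term can be absorbed, which gives the first inequality. Squaring it and summing over $t$ gives the second.

(ii) Let $d_N(s,x)\le\delta_1$ and $v_t=F^ts-F^tx$. Then $Lv=0$, where $L$ is formed from $A_t=\int_0^1DF(F^tx+\vartheta v_t)\,d\vartheta$. Part (i) applies to this $L$ if $\delta_1$ is small.

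Fix $M>4/a^2$ and suppose that $\|v\|^2\ge(n+1)(M+1)\delta_1^2$. Since $|v_t|\le\delta_1$, we can cut $\{0,\dots,N\}$ into $n+1$ intervals, each carrying squared norm at least $M\delta_1^2$. Let $v^{(i)}$ be the restrictions of $v$ to them. Since $\dim\ker L=n$, some nonzero combination $w=\sum_ic_iv^{(i)}$ is orthogonal to $\ker L$.

The vector $Lw$ vanishes except at the cuts, where it equals $(c_{i+1}-c_i)v_{t+1}$. Hence

$$a^2\|w\|^2\le\|Lw\|^2\le4\delta_1^2\sum_ic_i^2\le(4/M)\|w\|^2,$$

which is a contradiction. So the ball lies in $\mathcal T_N(x,C\delta_1)$. For small $\delta_1$, Lemma 3 gives both the volume bound and the covering property in (E6).

(iii) Split $LL^\top$ at time $N$. Its diagonal blocks $G_1$ and $G_2$ are the corresponding matrices of the two segments, and its off-diagonal block has rank at most $n$. The Schur complement of $G_1$ thus differs from $G_2$ by a matrix of rank at most $n$. By (i) it is at least $a^2I$, while $G_2\preceq CI$. Its determinant is therefore at least $(a^2/C)^n\det G_2$. Now use (7). $\square$

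We now prove Lemma 5. For an integer $l\ge1$, put $m_l=2\max(1,\|DF^l\|)$ and

$$\Gamma_t(s)=\prod_{u<t}m_l(F^us)^{1/l}.$$

**Proof of (i), for any $l$.** Choose $\delta$ so that each product of $l$ consecutive perturbed matrices starting at time $u$ has norm at most $m_l(F^us)$. Fix a residue $i$ modulo $l$. Split the given product into full blocks starting at times $u\equiv i$ and at most two shorter remainders. Its norm is at most $C\prod_{u<t,\,u\equiv i}m_l(F^us)$. Take the geometric mean over $i$.

**Choice of $l$.** The sequences $\log m_l$ and $-\log(c_0D_l)$ are subadditive along trajectories, the second by Lemma 11(iii). Define

$$\varphi_l=\frac1l\big(q\log m_l-\log(c_0D_l)\big)-l\operatorname{dist}(\cdot,K).$$

Along $l=2^j$, the functions $\omega\mapsto h(\omega)+\int\varphi_l\,d\omega$ are nonincreasing in $j$. By Lemma 11(ii) they are upper semicontinuous on the compact set of invariant measures.

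If $\omega(K)<1$, their limit is $-\infty$. If $\omega$ is ergodic with $\omega(K)=1$, their limit is at most $h+q\lambda^+-H$. This follows from Oseledets' theorem and the bound $D_l^2\ge\det(I+(DF^l)^\top DF^l)$.

Choose $\eta'<\eta$ above the supremum in the lemma. By ergodic decomposition, the limit is less than $\eta'$ for every invariant $\omega$. So the compact sets $\{\omega:h(\omega)+\int\varphi_l\,d\omega\ge\eta'\}$ are nested and have empty intersection. One of them is empty, and we fix that $l$.

**Proof of (ii).** Let $\epsilon=(\eta-\eta')/3$. Choose $\delta'\le\delta_1$ so that $\Gamma_t(s)^q\le e^{\epsilon t}\Gamma_t(x)^q$ whenever $d_t(s,x)\le\delta'$. Subadditivity, averaged over residues modulo $l$, gives

$$-\log D_t(x)\le C-\frac1l\sum_{u<t}\log\big(c_0D_l(F^ux)\big).$$

Let $E$ be a maximal $\delta'$-separated subset of $K_t$ for $d_t$. Along the trajectories of its points, the distance term in $\varphi_l$ vanishes up to time $t$. By Lemma 11(ii) and (E5),

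$$\int_{K_t}\Gamma_t^q\le Ce^{\epsilon t+C\sqrt t}\sum_{x\in E}\frac{\Gamma_t(x)^q}{D_t(x)}\le Ce^{\epsilon t+C\sqrt t}\sum_{x\in E}e^{\sum_{u<t}\varphi_l(F^ux)}\le Ce^{\eta t}.\qquad\square$$

## H Proof of Theorem 6

Let $q_*=\inf(\kappa+2\nu)/\lambda$, taken over the ergodic measures on $\overline\Omega$ with $\lambda>0$. Put $q_*=\infty$ if there are none. Then $q_*>0$ and $\beta=\max(0,2-q_*)$.

Fix $q\in(0,2]$ with $q<q_*$. Since $\kappa\ge0$, every ergodic measure satisfies $q\lambda^+-\kappa\le2\nu q/q_*<2\nu$. Apply Lemma 5 with $K=\overline\Omega$ and some $\eta<2\nu$.

**Step 1 (deviation from the noise-free rollout).** Let $x_t=F^ts_0$ and $\Xi_t=1+\max_{u\le t}|\xi_u|$. As long as $|s_u-x_u|$ and $\sigma|\xi_u|$ are small,

$$s_{u+1}-x_{u+1}=\widetilde A_u(s_u-x_u)+O(\sigma|\xi_u|),$$

with $\widetilde A_u$ as in Lemma 5(i). Put $\Theta_t=(t+1)\Gamma_t(s_0)\Xi_t\sigma$. If $\Theta_t\le c$, induction gives $|s_u-x_u|\le C\Theta_t$ for all $u\le t$. Since $r$ is bounded and Lipschitz, in all cases

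$$|r_t-\bar r(x_t)|\le C\min(1,\Theta_t)\le C\Theta_t^{q/2}.$$

The variable $\Xi_t$ is independent of $s_0$, and $\mathbb E\,\Xi_t^4\le C(t+1)$. Lemma 5(ii) now gives

$$\big\|\Xi_t\,(r_t-\bar r(x_t))\big\|_{L^2}\le C(t+1)^2e^{\eta t/2}\sigma^{q/2}. \tag{13}$$

**Step 2 (rollout baseline).** We have $\|\sum_{u\le t}\psi_u\|\le C(t+1)\Xi_t/\sigma$ and $\gamma e^{\eta/2}<1$. Summing (13) gives $\mathbb E\|\widehat G_{\rm roll}\|^2\le C\sigma^{q-2}$.

**Step 3 (exact critic).** The variables $\delta_t=r_t+\gamma V_\sigma(s_{t+1})-V_\sigma(s_t)$ are bounded martingale differences, and $\sum_t\gamma^t\delta_t=R-V_\sigma(s_0)$. Since $V_\sigma(s_0)$ is the best predictor of $R$ given $s_0$, (13) gives

$$\sum_t\gamma^{2t}\mathbb E\delta_t^2=\mathbb E\big(R-V_\sigma(s_0)\big)^2\le\mathbb E\Big(R-\sum_t\gamma^t\bar r(x_t)\Big)^2\le C\sigma^q.$$

In $\widehat G_{\rm critic}=\sum_t\gamma^t\psi_t\delta_t$, the terms with $t\ge(2/\nu)\log(1/\sigma)$ or $|\xi_t|>\log(1/\sigma)$ contribute $O(1)$ in $L^2$. By Cauchy–Schwarz over $t$, the other terms contribute at most $C\sigma^{q/2-1}\log^{3/2}(1/\sigma)$.

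Letting $q\uparrow\min(q_*,2)$ proves the first claim. If $q_*>2$, take $q=2$ in Step 2. $\square$

## I Proof of Proposition 7

Fix a time $t$ and a coordinate $\theta_i$.

**Step 1 (small, fixed noise).** Fix offsets $u_0,\dots,u_t$ with $|u_j|\le\delta$, and let $F_j(s)=f(s,\mu_\theta(s)+u_j)$. For small $\delta$, and for parameters near $\theta$, each $F_j$ maps $\overline\Omega$ into a compact subset of $\Omega$.

Regard $x=(x_0,\dots,x_t)$ as a free variable, and put

$$y_j(x)=x_{j+1}-F_j(x_j),\qquad w_j(x)=\partial_{\theta_i}F_j(x_j)\quad(j<t),\qquad \varphi(x)=r(x_t,\mu_\theta(x_t)+u_t).$$

Where $x_0\in\Omega$ and $y$ is small, Lemma 11(i) applies to $L(x)=D_xy$. Define $v=L^+w$ there. The operators $L$, $(LL^\top)^{-1}$ and each first partial derivative of $L$ have bounded norm. Also $\|w\|\le C\sqrt{t+1}$, and each first partial derivative of $w$ is bounded. Hence

$$\|v\|\le C\sqrt{t+1},\qquad |\operatorname{div}_xv|\le C(t+1)^{3/2}.$$

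Let $\zeta_\epsilon$ be a compactly supported mollifier on $\mathbb R^{nt}$. Since $\partial_{\theta_i}y=-w=-Lv$, we have $\partial_{\theta_i}[\zeta_\epsilon(y)]=-v\cdot\nabla_x[\zeta_\epsilon(y)]$. Integration by parts gives

$$\partial_{\theta_i}\int\varphi\,\rho_0(x_0)\,\zeta_\epsilon(y)\,dx=\int\big(\rho_0\,\partial_{\theta_i}\varphi+\operatorname{div}_x(\varphi\rho_0v)\big)\zeta_\epsilon(y)\,dx.$$

The change of variables $x\mapsto(x_0,y)$ has Jacobian one. As $\epsilon\to0$, both integrals converge to integrals over trajectories, locally uniformly in $\theta$. With the offsets held fixed, we obtain $\partial_{\theta_i}\mathbb E_{s_0}[r_t]=\mathbb E_{s_0}[Z_t]$, where

$$Z_t=\partial_{\theta_i}\varphi+v\cdot\nabla_x\varphi+\varphi\big(\operatorname{div}_xv+v_0\cdot\nabla\log\rho_0\big)$$

is evaluated on the trajectory. Thus $|Z_t|\le C(t+1)^{3/2}(1+|\nabla\log\rho_0(s_0)|)$. This bound is square integrable, because a nonnegative function with bounded Hessian satisfies $|\nabla\rho_0|^2\le C\rho_0$.

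**Step 2 (Gaussian noise).** Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $\{|u|<\delta\}$ and equal to $1$ for $|u|\le\delta/2$. Put $\chi_t=\prod_{j\le t}\chi(u_j)$ with $u_j=\sigma\xi_j$.

Differentiate $\mathbb E[\chi_tr_t]$ by Step 1. Differentiate $\mathbb E[(1-\chi_t)r_t]$ by the likelihood-ratio method, writing $u_j=a_j-\mu_\theta(s_j)$. This gives $\partial_{\theta_i}\mathbb E[r_t]=\mathbb E[\chi_tZ_t+Z'_t]$, where

$$Z'_t=r_t\sum_{j\le t}\partial_{\theta_i}\mu_\theta(s_j)\cdot\big((1-\chi_t)\xi_j/\sigma+\nabla_{u_j}\chi_t\big).$$

The variable $Z'_t$ vanishes unless some $|\sigma\xi_j|\ge\delta/2$. Hence $\|Z'_t\|_{L^2}\le C(t+1)^2\sigma^{-1}e^{-c/\sigma^2}$.

So $\sum_t\gamma^t(\chi_tZ_t+Z'_t)$ has mean $\partial_{\theta_i}J$ and a uniformly bounded second moment. Since $Z_t$ is continuous in the offsets, dominated convergence gives the limit $g_0$. $\square$

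## J Proof of Theorem 9

Let $\mathcal B$ be the set of points of $\overline\Omega$ that converge to $s^\star$. Its complement $Z=\overline\Omega\setminus\mathcal B$ is compact and forward invariant. Choose a small open ellipsoid $\mathcal U$ about $s^\star$ with $F(\mathcal U)\subset\mathcal U$ and $\overline{\mathcal U}\subset\mathcal B$. Put $K=\overline{\mathcal B}\setminus\mathcal U$.

**Step 1 (many paths leave the basin).** We find a piecewise linear path $\ell$ in $\Omega$ starting at $s^\star$, and a positive-volume set $Y$ of small vectors, such that $\ell+y$ meets $Z$ for every $y\in Y$.

In case (a), let $\ell$ be a noncontractible loop and $Y$ a small ball. If $\ell+y\subset\mathcal B$, compactness gives $F^t(\ell+y)\subset\mathcal U$ for large $t$. This is impossible, because $F^t$ is homotopic to the identity.

In case (b), let $\ell$ end at a Lebesgue density point $z$ of $Z\cap\Omega$. Let $Y$ be the set of small $y$ with $z+y\in Z$.

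**Step 2 (these paths are stretched).** Stop $\ell+y$ at its first point in $Z$. Its image under $F^t$ runs from $\mathcal U$ to $Z$. The part of the image after its last visit to $\mathcal U$ has length at least $\operatorname{dist}(\mathcal U,Z)>0$. The corresponding points of $\ell+y$ lie in $K_t$, because $\mathcal U$ is forward invariant.

The line integral of $\mathbf 1_{K_t}\|DF^t\|$ along $\ell+y$ is therefore at least $c$. Integrating over $y\in Y$ and using Fubini's theorem gives

$$\int_{K_t}\|DF^t\|\,ds\ge c\qquad\text{for all }t.$$

By Lemma 5 with $q=1$, this forces

$$\sup\{\lambda^+(\omega)-\kappa(\omega):\omega\text{ ergodic},\ \omega(K)=1\}\ge0. \tag{14}$$

**Step 3 (these measures have $\lambda\ge\lambda_0$).** Let $\omega$ be ergodic with $\omega(K)=1$. Every point of $\mathcal B$ eventually enters $\mathcal U$, so $\omega$ is carried by $\overline{\mathcal B}\cap Z$. If $\lambda<0$, then by (E2) a typical point has a neighborhood whose trajectories approach $Z$. That neighborhood misses $\mathcal B$, which is a contradiction. So $\lambda\ge0$.

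Suppose that $0\le\lambda<\lambda_0$, with $\lambda_0$ from Lemma 11. Take a typical $x$, let $\pi$ be the projection belonging to $\lambda$, and choose $p$ with $\pi(x)^\top p\ne0$. Then

$$p_t=\big(DF^{-t}(x_t)\pi(x_t)\big)^\top p$$

is a nonzero costate. By (E1), $|p_t|\le Ce^{(\lambda+2\epsilon)|t|}$, and we choose $\epsilon$ with $\lambda+2\epsilon<\lambda_0$.

Apply Lemma 11(i) on the time interval $[-N,N]$ to $w_t=p_{t+1}$. The vector $L^\top w$ vanishes except at the two ends. Hence $|p_0|\le Ce^{(\lambda+2\epsilon-\lambda_0)N}\to0$, which is again a contradiction.

**Conclusion.** By (14), for every $\epsilon>0$ some such measure has $\lambda-\kappa\ge-\epsilon$. It is admissible, and

$$\beta(\omega)=1+\frac{\lambda-\kappa-2\nu}{\lambda}\ge1-\frac{\epsilon+2\nu}{\lambda_0}.\qquad\square$$

## K Proof of Corollary 10 and the Example

**The corollary.** The periodic function $\alpha(\cdot,0)$ has a zero, and all its zeros are simple. So it has a zero $\phi^\dagger$ with positive slope. At the equilibrium $s^\dagger=(\phi^\dagger,0)$, put $k_1=\partial_\phi\alpha>0$ and $k_2=1+\tau\partial_v\alpha>0$. Then

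$$DF(s^\dagger)=\begin{bmatrix}1+\tau^2k_1&\tau k_2\\ \tau k_1&k_2\end{bmatrix}.$$

The characteristic polynomial equals $k_2>0$ at $0$ and $-\tau^2k_1<0$ at $1$. So one eigenvalue lies in $(0,1)$, and the other is some $\Lambda>1$.

The input direction is a nonzero multiple of $e=(\tau,1)^\top$, and $\det[\,e,\ DF(s^\dagger)e\,]=-\tau\ne0$. Hence the point mass at $s^\dagger$ is admissible, with $\lambda=\kappa=\log\Lambda$. Theorem 4 gives the claim. $\square$

**The example.** Here $v'=0.8v-0.75\sin\phi$ and $\phi'=\phi+0.05v'$. This map is a diffeomorphism, and it sends $\{|v|\le4\}$ into $\{|v|\le3.95\}$. The determinant above equals $-\tau$ at every state, so (A3) holds with $d=2$.

Let $E=-15\cos\phi+0.4v^2$. Taylor's inequality gives

$$E'-E\le(0.8v-v')v'+0.01875\,v'^2+0.4(v'^2-v^2)\le-0.18\,v'^2.$$

Along any two-sided trajectory in $\overline\Omega$, it follows that $v\to0$ and $\sin\phi\to0$ in both time directions. So the trajectory is an equilibrium, or it runs from $(\pi,0)$ to $(0,0)$. The only ergodic measures are the two point masses.

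At $(0,0)$ the eigenvalues have modulus $\sqrt{0.8}$. Along a trajectory converging to this point, a bounded costate satisfies $p_0=DF^t(x_0)^\top p_t\to0$, so it vanishes. At $(\pi,0)$ the matrix has trace $1.8375$ and determinant $0.8$. It is hyperbolic with $\Lambda\approx1.1288$, so bounded costates vanish there too. This proves (S3).

Finally, take any nonconstant trajectory $z$ on the unstable manifold of $x=(\pi,0)$. It is a companion of $x$, and

$$\Delta_r(x,z)=\sum_{j\in\mathbb Z}\gamma^j(1+\cos\phi_j)>0.$$

So $r=\cos\phi$ sees the saddle. Theorems 4 and 6 give $\mathcal V(\sigma)=\sigma^{-\beta+o(1)}$ with $\beta=1-2\nu/\log\Lambda$. $\square$
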